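# One-sided Elastic Neighbourhood Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wallner proved that a neighbourhood of a coherent (F-)probability is again coherent if both of its bounds satisfy an elasticity condition. We keep the condition on the lower bound and replace the other one by a strictly weaker condition, for arbitrary coherent central distributions on arbitrary measurable spaces. If the central distribution is 2-monotone and attains its bounds, either elasticity condition alone yields a necessary and sufficient criterion for coherence. We also show that every coherent distortion of a given classical probability is bi-elastic if and only if that probability is atomless or uniform. On a space with $k\ge3$ points, the largest uniform distance from a coherence-preserving distortion to the bi-elastic functions is exactly $1/(2k-2)$.

## Keywords

interval probability, neighbourhood models, distorted probability, bi-elastic functions, exact games, large cores

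## 1 Introduction

A convenient way to make a probability model robust is to lower its lower bound $L_0$ to a set function $L$, for instance to $L=f\circ L_0$. The upper bound $U_0(.)=1-L_0(\neg .)$ then grows to $U(.)=1-L(\neg .)$. One wants the new bounds to be *coherent*, that is, to be the envelopes of the probabilities between them. Weichselberger [14] calls such a model an *F-field*; see also Walley [12].

Buja's pseudo-capacities [5] use convex functions $f$. Wallner [13] showed that *bi-elastic* functions suffice. His most general result ([13], Theorems 3 and 4) dispenses with $f$. It says that the F-property passes from $L_0$ to $L$, event by event, under the two hypotheses

$$L(A)L_0(B)\le L_0(A)L(B)\quad\text{for all }A\subseteq B,\tag{1}$$

$$U_0(A)U(B)\le U(A)U_0(B)\quad\text{for all }A\subseteq B,\qquad U_0(A)=0\Rightarrow U(A)=0.\tag{2}$$

We improve this theorem by separating its hypotheses.

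- For an arbitrary F-field as centre, (2) can be replaced by a strictly weaker requirement: on the subevents of any event $D$, the excess $U-U_0$ dominates measures of total mass arbitrarily close to $U(D)-U_0(D)$ (Theorem 3).
- For a 2-monotone centre that dominates $L$ as in (1) and lies below some probability, the same requirement on $U$ itself is *necessary and sufficient* for coherence. There is a dual criterion under (2) for 2-monotone centres that attain their bounds. As a consequence, (1) and (2) may refer to two different coherent centres, provided one of them is of the latter kind (Theorem 2).

We then determine the classical probabilities for which bi-elasticity is necessary (Theorem 5), and the exact amount by which it can fail on a finite space (Theorem 6).

The closest further work is as follows. Kadane and Wasserman [9] and Aouani and Chateauneuf [1] relate coherence of distorted probabilities to star-shapedness at both endpoints, which is bi-elasticity. Its necessity is known for atomless centres, and by [14], Lemma 4.3.5, for uniform ones. Bronevich [3, 4] studies, and in [4] characterizes, the functions of several lower probabilities that preserve coherence when the space is allowed to vary. In game theory, (1) with an additive centre on a finite set defines the *average monotonic games* of Izquierdo and Rafels [8]. Sharkey [10] proved that convex games have *large cores*, and that totally balanced games with large cores are exact, i.e. coherent. Biswas et al. [2] proved that largeness and exactness coincide for totally balanced symmetric games.

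We take from [10] the idea of reaching coherence through largeness. The new step is that one elasticity condition over a 2-monotone centre already gives such a property, although the neighbourhood need be neither symmetric nor 2-monotone.

Sections 2 and 3 fix the language. Section 4 treats 2-monotone centres and Section 5 arbitrary ones. The central parts of the proofs are deferred to Theorem 4, from which Theorems 1–3 follow. Section 6 deals with necessity, and Section 7 contains concluding remarks.

## 2 Lower and Upper Elastic Functions

"Increasing" and "decreasing" are always meant in the weak sense.

**Definition 1** A *distortion* is a function $f\colon[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. Its *conjugate* is $g(u)=1-f(1-u)$. We call $f$

1. *lower elastic*, if $f(x)/x$ is increasing on $(0,1]$,
2. *upper elastic*, if $g(u)/u$ is decreasing on $(0,1]$,
3. *bi-elastic*, if it is both. □

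Convex distortions are bi-elastic, and so are pointwise infima of bi-elastic functions. A bi-elastic $f$ is continuous on $(0,1)$, because the two conditions give $0\le f(y)-f(x)\le (y-x)/(1-x)$ for $0<x<y<1$.

For an increasing distortion, lower and upper elasticity are respectively equivalent to

$$f(\lambda y)\le\lambda f(y)\qquad\text{and}\qquad g(\lambda y)\ge\lambda g(y)\tag{3}$$

for all $y\in[0,1]$ and all *rational* $\lambda\in[0,1]$. To see this, approximate a real $\lambda$ from above in the first case and from below in the second.

## 3 Basic Definitions

We use Weichselberger's terminology in the form given in [13]. Let $(\Omega;\mathcal A)$ be a measurable space. All sets considered are events. *Measures* are finite, non-negative and σ-additive, and a *K-function* is a probability measure. A measure *on $D$* is defined on the subevents of $D$, and is extended by zero when convenient.

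**Definition 2** An *adjusted O-field*, or simply a *field*, is a triple $\mathcal O=(\Omega;\mathcal A;L)$ with $L\colon\mathcal A\to[0,1]$, $L(\emptyset)=0$ and $L(\Omega)=1$. Its upper bound is $U(.)=1-L(\neg .)$. Its *structure* $\mathcal M(\mathcal O)$ consists of the K-functions $q\ge L$, or equivalently $q\le U$. The field is

1. an *R-field*, if $\mathcal M(\mathcal O)\neq\emptyset$; we then put $\hat L=\inf_{q\in\mathcal M(\mathcal O)}q$ and $\hat U=\sup_{q\in\mathcal M(\mathcal O)}q$;
2. an *F(A)-field*, if it is an R-field with $\hat L(A)=L(A)$, and an *$F_0(A)$-field*, if in addition this infimum is attained;
3. an *F-field* (*$F_0$-field*), if it is an F(A)-field ($F_0(A)$-field) for every $A$;
4. a *CA-field*, if $L$ is 2-monotone, i.e. $L(A)+L(B)\le L(A\cup B)+L(A\cap B)$ for all $A,B$;
5. a *$C_0$-field*, if it is both a CA-field and an $F_0$-field. □

The bounds of F-fields and of CA-fields are monotone. Every K-function defines a $C_0$-field, and on a finite space every CA-field is a $C_0$-field. The bounds of $\mathcal O_i$ are written $L_i,U_i$.

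**Definition 3** $\mathcal O$ is *lower elastic over* $\mathcal O_0$ if (1) holds, and *upper elastic over* $\mathcal O_0$ if (2) holds. We call $\mathcal O_0$ the *centre*. □

**Lemma 1**

1. *$\mathcal O$ is lower elastic over $\mathcal O_0$ iff $L=aL_0$ for a monotone set function $a\colon\mathcal A\to[0,1]$.*
2. *Let $\mathcal O$ be upper elastic over $\mathcal O_0$, and put $b(D)=U(D)/U_0(D)$ whenever $U_0(D)>0$. Then $b\ge1$, and $b(D)U_0(T)\le U(T)$ for $T\subseteq D$. In particular, $b$ is decreasing on its domain.*

**Proof.** Taking $B=\Omega$ in (1) gives $L\le L_0$. Put
$$a(B)=\sup\{L(A)/L_0(A)\mid A\subseteq B,\ L_0(A)>0\},\qquad\sup\emptyset=0.$$
If $L_0(B)>0$, the supremum is attained at $B$ by (1). Otherwise $L(B)=0$. Hence $L=aL_0$. The converse is immediate, and 2.) is read off from (2). □

The next notions compare a set function with measures on a single event.

**Definition 4** For a set function $W\ge0$ let

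$$W_*(D)=\sup\{\nu(D)\mid \nu\text{ a measure on }D,\ \nu(T)\le W(T)\text{ for all }T\subseteq D\},$$
$$W^*(A)=\inf\{\mu(A)\mid \mu\text{ a measure on }A,\ \mu(S)\ge W(S)\text{ for all }S\subseteq A\}.$$

$W$ is *supported at $D$* if $W_*(D)=W(D)$, and *exactly supported at $D$* if in addition the supremum is attained. □

Restricting members of the structure shows that in every R-field

$$\hat U\le U_*\le U\qquad\text{and}\qquad L\le L^*\le\hat L.\tag{4}$$

So $U_*(\neg A)=U(\neg A)$ and $L^*(A)=L(A)$ are always necessary for the F(A)-property.

**Definition 5** A field $\mathcal O$ has

1. the *completion property*, if for every $D$ and every measure $\nu$ on $D$ with $\nu\le U$ there is $q\in\mathcal M(\mathcal O)$ with $q\ge\nu$ on the subevents of $D$;
2. the *trimming property*, if for every $A$ and every measure $\mu$ on $A$ with $\mu\ge L$ there is $q\in\mathcal M(\mathcal O)$ with $q\le\mu$ on the subevents of $A$. □

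For $A=\Omega$ finite, trimming is Sharkey's largeness of the core. It does not follow from the F-property [2].

Finally we record a standard averaging argument.

**Lemma 2** *Let $L=f\circ p$ for a distortion $f$ and a K-function $p$. Let $A$ be split into $j$ events, each of $p$-probability $y/j$. Then every $q\in\mathcal M(\mathcal O)$ satisfies*
$$f(iy/j)\le (i/j)\,q(A)\le g(iy/j),\qquad 0\le i\le j.$$
*If $\mathcal O$ is an F-field, both inequalities (3) hold for this $y$ and $\lambda=i/j$.*

**Proof.** Average $L\le q\le U$ over all unions of $i$ of the $j$ events. For the last statement take the infimum and the supremum over $q$. □

## 4 One-sided Models with 2-monotone Centres

We begin with distortions. Each half of bi-elasticity has an exact meaning of its own.

**Theorem 1 (First class of one-sided models)** *Let $f$ be an increasing distortion.*

1. *$f$ is lower elastic iff $f\circ L_0$ defines a field with the completion property for every $C_0$-field $\mathcal O_0$ on every measurable space.*
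2. *$f$ is upper elastic iff the same holds with the trimming property.*

**Proof.** Since $L_0$ is monotone, a lower (upper) elastic $f$ gives a field that is lower (upper) elastic over $\mathcal O_0$. So the "only if" parts follow from Theorem 2 below.

Conversely, let $\Omega=\{0,\dots,j\}$ carry the masses $1-y,y/j,\dots,y/j$, and put $A=\{1,\dots,j\}$. Completing the mass $U(\{0\})$ at the point $0$ gives a member $q$ of the structure with $q(A)\le f(y)$. Trimming the mass $L(\{0\})$ gives one with $q(A)\ge g(y)$. Lemma 2 now yields the respective inequality in (3) for all rational $\lambda$. □

No functional relation between $L_0$ and $L$ is needed.

**Theorem 2 (Second class of one-sided models)**

1. *Let $\mathcal O$ be lower elastic over a CA-field with non-empty structure. Then $\mathcal O$ is an R-field with the completion property, and $\hat U=U_*$. It is an F(A)-field iff $U$ is supported at $\neg A$, and an $F_0(A)$-field iff $U$ is exactly supported at $\neg A$.*
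2. *Let $\mathcal O$ be upper elastic over a $C_0$-field. Then $\mathcal O$ is an R-field with the trimming property, and $\hat L=L^*$. It is an F(A)-field iff $L^*(A)=L(A)$, and an $F_0(A)$-field iff in addition the infimum defining $L^*(A)$ is attained.*
3. *Let $\mathcal O$ be lower elastic over an F-field $\mathcal O_1$ and upper elastic over an F-field $\mathcal O_2$. If at least one of $\mathcal O_1,\mathcal O_2$ is a $C_0$-field, then $\mathcal O$ is an F-field.*

**Proof.** By Lemma 1, the structure of $\mathcal O$ contains that of the centre. The completion and trimming properties are given by Theorem 4 below (for completion, take $\mathcal O_1=\mathcal O_0$ there). Together with the restriction argument behind (4), they imply the other statements of 1.) and 2.).

For 3.), apply Lemma 1 to obtain $a$ for $\mathcal O_1$ and $b$ for $\mathcal O_2$. For $p\in\mathcal M(\mathcal O_1)$, the measure $a(A)p$ dominates $L$ on the subevents of $A$. Taking the infimum over $p$ gives $L^*(A)=L(A)$. If $U_2(D)>0$ and $p\in\mathcal M(\mathcal O_2)$, then $b(D)p\le U$ on the subevents of $D$. Taking the supremum gives $U_*(D)=U(D)$. If $U_2(D)=0$, then $U(D)=0$ and this equality is trivial. Now use 1.) if $\mathcal O_1$ is a $C_0$-field, and 2.) otherwise. □

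**Example 1** Two different centres occur naturally. For measures $l\le u$ with $l(\Omega)>0$, the density ratio model [6] has the lower bound $L(A)=l(A)/(l(A)+u(\neg A))$. The denominator is decreasing in $A$. Hence the model is lower elastic over $l/l(\Omega)$ and upper elastic over $u/u(\Omega)$, and its well-known coherence is an instance of model 3. □

**Example 2** In model 1 the centre cannot be an arbitrary F-field. Let $\Omega=\{1,2,3,1',2',3'\}$ and $A=\{1,2,3\}$. Let $p_i$ be uniform on $\{i,i'\}$, and put $L_0=\min_i p_i$. Then $L_0(A)=1/2$, and $L_0$ vanishes on the proper subsets of $A$. Put $L(A)=1/4$, and $L=L_0$ elsewhere. Lemma 1 gives lower elasticity, with $a=1/2$ on the subsets of $A$ and $a=1$ elsewhere.

At every $D\ne\neg A$, the restriction of some $p_i$ shows that $U$ is supported. At $\neg A$, the measure with mass $1/4$ at each point does so.

However, the sets $B_i=(A\setminus\{i\})\cup\{i'\}$ satisfy $L(B_i)=1/2$ and $\sum_i 1_{B_i}=1+1_A$. So every $q\in\mathcal M(\mathcal O)$ has $q(A)\ge1/2>L(A)$. □

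Studený and Kratochvíl [11] discovered that even the two necessary conditions following (4), taken together for all events, do not imply coherence. Example 2 is of the same kind.

## 5 One-sided Models with Arbitrary Centres

For a general centre we impose the support condition on the excess $U-U_0$.

**Theorem 3 (Third class of one-sided models)** *Let $\mathcal O$ be lower elastic over an R-field $\mathcal O_0$, and put $W=U-U_0\ge0$. Then $\mathcal O$ is an R-field and*
$$\hat U\ge\hat U_0+W_*.\tag{5}$$
*Moreover, for every fixed $A$:*

1. *If $\mathcal O_0$ is an F(A)-field and $W$ is supported at $\neg A$, then $\mathcal O$ is an F(A)-field.*
2. *If $\mathcal O_0$ is an $F_0(A)$-field and $W$ is exactly supported at $\neg A$, then $\mathcal O$ is an $F_0(A)$-field.*

**Proof.** Let $p\in\mathcal M(\mathcal O_0)$, and let $\eta\le W$ be a measure on $D$. Apply Theorem 4, 1.), below with $L_1=p$ and with $\nu=p+\eta$ on $D$. It gives $q\in\mathcal M(\mathcal O)$ with $q(D)\ge p(D)+\eta(D)$. Taking suprema proves (5), and hence 1.). Taking $D=\neg A$ and maximizers $p,\eta$ proves 2.). □

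**Corollary 1 (Wallner [13], Theorem 4)** *Under (1) and (2), the F(A)-property and the $F_0(A)$-property pass from $\mathcal O_0$ to $\mathcal O$.*

**Proof.** We verify the hypothesis on $W$ at $D=\neg A$. If $U_0(D)=0$, then $W(D)=0$. Otherwise, for $p\in\mathcal M(\mathcal O_0)$, put $\eta=(b(D)-1)p$ on $D$. For $T\subseteq D$ we have $\eta(T)\le(b(D)-1)U_0(T)\le W(T)$. The mass $\eta(D)$ approaches or attains $W(D)$ as $p(D)$ approaches or attains $U_0(D)$. □

Theorem 3 also identifies the factors that work for all centres simultaneously.

**Corollary 2** *Let $a\colon\mathcal A\to[0,1]$ with $a(\Omega)=1$, and put $a'(.)=1-a(\neg .)$. Then $aL_0$ defines an F-field for every F-field $\mathcal O_0$ on $(\Omega;\mathcal A)$ iff $a$ is monotone on the non-empty events and $a'$ is supported at every $D\neq\Omega$.*

**Proof.** For sufficiency we may assume $a(\emptyset)=0$, so that (1) holds. For $T\subseteq D$ we have
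$$W(T)=L_0(\neg T)a'(T)\ge L_0(\neg D)a'(T),$$
with equality at $T=D$. Thus $W$ is supported at every $D\ne\Omega$. Since $W(\Omega)=0$, Theorem 3 applies to all events.

For necessity, let $\omega\in A$ and take the point mass $L_0=\delta_\omega$. Then $L=a$ on the events containing $A$, and $U=a'$ on the subevents of $\neg A$. Now use the monotonicity of F-fields and (4). □

In particular, $a$ may be the lower bound of any F-field, which recovers the known closure of coherence under products (cf. [3, 4]).

**Example 3** The hypothesis of Theorem 3 is strictly weaker than (2). Let $L_0$ be uniform on $\{1,2,3\}$ and $L=\delta_1\cdot L_0$. By the preceding proof, Theorem 3 applies at every event. But $U/U_0$ equals $1$ at $\{2\}$ and $3/2$ at $\{1,2\}$, so (2) fails. Theorem 5 will give examples of the form $f\circ p$. □

It remains to prove the theorem on which Theorems 1–3 rest.

**Theorem 4 (Completion and trimming)**

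1. *Let $\mathcal O$ be lower elastic over a field $\mathcal O_0$. Let $\mathcal O_1$ be a CA-field with non-empty structure and $L_1\ge L_0$. Let $\nu$ be a measure on $D$ with*
$$\nu(T)\le U(T)-U_0(T)+U_1(T)\quad\text{for all }T\subseteq D.$$
*Then some $q\in\mathcal M(\mathcal O)$ satisfies $q\ge\nu$.*
2. *If $\mathcal O$ is upper elastic over a $C_0$-field $\mathcal O_0$, then $\mathcal O$ has the trimming property.*

We need two standard tools. The first is Edmonds' polymatroid argument [7]. A set function $V$ is *submodular* if $V(S\cup T)+V(S\cap T)\le V(S)+V(T)$; we do not require $V(\emptyset)=0$.

**Lemma 3** *Let $V$ be submodular on a finite algebra $\mathcal B$. Let $\nu\le\kappa$ be measures on $\mathcal B$ with $\nu\le V$. Then there is a measure $q$ with $\nu\le q\le\kappa$ and $q\le V$, such that $q=\kappa$ or $q(\Omega)=V(T)+\kappa(\neg T)$ for some $T\in\mathcal B$.*

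**Proof.** Maximize $q(\Omega)$ under the stated inequalities, and call $T$ tight if $q(T)=V(T)$. By submodularity, the union of two tight sets is tight. By maximality, every atom of $\mathcal B$ on which $q<\kappa$ lies in a tight set. If such atoms exist, let $T$ be the union of all tight sets. □

**Lemma 4** *Let $G$ be a set function and $\kappa$ a measure on $\mathcal A$. If every finite subalgebra carries a probability $q$ with $G\le q\le\kappa$ on that subalgebra, then some K-function satisfies $G\le q\le\kappa$ on $\mathcal A$.*

**Proof.** For each finite subalgebra, consider the functions in $[0,1]^{\mathcal A}$ whose restriction is such a probability. These sets are closed and have the finite intersection property, so they have a common point $q$ by Tychonoff's theorem. It is finitely additive, and $q\le\kappa$ makes it σ-additive. □

**Proof of Theorem 4.** *Part 1.* Write $L=aL_0$ as in Lemma 1, and extend $\nu$ by zero. Given $B$, put $C=B\cup\neg D$. Then
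$$\nu(\neg B)=\nu(\neg C)\le1+(1-a(C))L_0(C)-L_1(C)\le1-a(C)L_1(C).$$
Since $a$ and $L_1$ are monotone,
$$\nu(\neg B)+a(B)L_1(B)\le1\quad\text{for all }B\in\mathcal A.\tag{6}$$

Fix $p\in\mathcal M(\mathcal O_1)$ and put $\kappa=\nu+p$. By Lemma 4 it suffices to find, on an arbitrary finite subalgebra $\mathcal B$, a probability $q$ with $\max(L,\nu)\le q\le\kappa$. Let
$$c=\min\Big\{\frac{1-\nu(\neg B)}{L_1(B)}\;\Big|\;B\in\mathcal B,\ L_1(B)>0\Big\},$$
and let the minimum be attained at $Z$. By (6) we have $c\ge0$, and $B=\Omega$ shows $c\le1$.

The function $V(T)=1-cL_1(\neg T)$ is submodular and dominates $p$. It also dominates $\nu$ on $\mathcal B$: use the definition of $c$ if $L_1(\neg T)>0$, and (6) otherwise. Take $q$ from Lemma 3. Then $q(\Omega)\le V(\Omega)=1$. Also $\kappa(\Omega)\ge1$, and $V(T)+\kappa(\neg T)\ge p(T)+p(\neg T)=1$ for all $T$. Hence $q$ is a probability with $q\ge\nu$ and $q\ge cL_1$. Since $cL_1(Z)+\nu(\neg Z)=1$, this forces
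$$q(Z)=cL_1(Z),\qquad q(T)=\nu(T)\ \text{ for } T\in\mathcal B,\ T\subseteq\neg Z.\tag{7}$$

Let $B\in\mathcal B$. If $a(B)\le c$, then $q(B)\ge a(B)L_1(B)\ge L(B)$. Suppose $a(B)>c$. By (7) and (6),
$$q(B\cup Z)=1-\nu(\neg(B\cup Z))\ge a(B)L_1(B\cup Z).$$
By (7), $q\ge cL_1$ and 2-monotonicity,
$$
\begin{aligned}
q(Z\setminus B)&\le c\,\big(L_1(Z)-L_1(B\cap Z)\big)\\
&\le c\,\big(L_1(B\cup Z)-L_1(B)\big)\le a(B)\big(L_1(B\cup Z)-L_1(B)\big).
\end{aligned}
$$
Subtracting gives $q(B)\ge a(B)L_1(B)\ge L(B)$, as required.

*Part 2.* Let $\mu\ge L$ be a measure on $A$. We first extend it to a measure that dominates $L$ everywhere. Choose $p\in\mathcal M(\mathcal O_0)$ with $p(A)=L_0(A)$. Put $\beta=b(\neg A)$ if $U_0(\neg A)>0$. Otherwise $p(\neg A)=0$, and we put $\beta=0$. Define
$$\kappa(B)=\mu(A\cap B)+\beta\,p(B\setminus A).$$
Given $B$, put $S=A\cap B$. By 2-monotonicity,
$$L_0(B)-L_0(S)\le L_0(A\cup B)-L_0(A)\le p(B\setminus A).$$
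If $U_0(\neg S)=0$, then $L(S)=1\ge L(B)$. Otherwise Lemma 1 gives
$$L(B)-L(S)=U(\neg S)-U(\neg B)\le b(\neg S)\big(L_0(B)-L_0(S)\big)\le\beta\,p(B\setminus A).$$
In both cases $\kappa(B)\ge L(B)$.

By Lemma 4 it remains to find, on a finite subalgebra $\mathcal B$, a probability $q$ with $q\le U$ and $q\le\kappa$. Let
$$c=\max\Big\{\frac{1-\kappa(\neg T)}{U_0(T)}\;\Big|\;T\in\mathcal B,\ U_0(T)>0\Big\}\ge1,$$
and let the maximum be attained at $Z$. Then $cU_0(T)+\kappa(\neg T)\ge1$ for all $T\in\mathcal B$, with equality at $Z$. (If $U_0(T)=0$, use $\kappa(\neg T)\ge L(\neg T)=1$.)

Lemma 3 with $\nu=0$ and $V=cU_0$ gives a measure $q\le\min(\kappa,cU_0)$ with $q(\Omega)\ge1$. Since $q(\Omega)\le cU_0(Z)+\kappa(\neg Z)=1$, it is a probability. Moreover $q(Z)=cU_0(Z)$, and $q=\kappa$ on the members of $\mathcal B$ contained in $\neg Z$.

Let $T\in\mathcal B$. If $U_0(T)=0$ or $b(T)\ge c$, then $q(T)\le cU_0(T)\le U(T)$. Otherwise
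$$q(T\cup Z)=1-\kappa(\neg(T\cup Z))\le U(T\cup Z)\le b(T)U_0(T\cup Z),$$
$$q(Z\setminus T)\ge c\,\big(U_0(Z)-U_0(T\cap Z)\big)\ge b(T)\big(U_0(T\cup Z)-U_0(T)\big).$$
Subtracting gives $q(T)\le b(T)U_0(T)=U(T)$. This proves Theorem 4, and with it Theorems 1–3. □

## 6 When Is Bi-elasticity Necessary?

In [13], Section 6, bi-elasticity is shown to be necessary for continuous $f$ when both the centre and the space vary. We now fix first the centre and then the space.

An *atom* of a K-function $p$ is an event of positive probability that cannot be split into two such events. We call $p$ *uniform* if $\Omega$ is a finite disjoint union of atoms of equal probability.

**Theorem 5 (Fixed centre)** *For a K-function $p$ the following are equivalent:*

1. *$p$ is atomless or uniform.*
2. *For every distortion $f$ such that $f\circ p$ defines an F-field, there is a bi-elastic $h$ with $f\circ p=h\circ p$.*

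*Moreover, if 1.) fails and $\Omega$ is not the union of two atoms, there is a continuous, increasing, piecewise linear distortion $f$ such that $f\circ p$ defines an $F_0$-field that is lower elastic but not upper elastic over $p$.*

**Proof.** The implication from 1.) to 2.) is known (cf. [1, 9, 14]), and we recall the argument. If $p$ is atomless, there are nested events of any prescribed probabilities, so $f$ is increasing. Lemma 2 then gives (3), and $h=f$ works. If $p$ is uniform on $k$ atoms, Lemma 2 gives both elasticity conditions on the grid $\{i/k\}$. Linear interpolation preserves them, since each quotient in Definition 1 is monotone on every linear piece.

Now let 1.) fail. Let $\alpha$ be the largest probability of an atom, and let $E$ be the union of a maximal disjoint family of atoms of probability $\alpha$. Then $\ell=p(\neg E)>0$. Atoms inside $\neg E$ have probability below $\alpha$, and every event of probability above $\ell$ contains an atom of probability $\alpha$.

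Suppose first that $\Omega$ is the union of two atoms, so that $\ell<\alpha=1-\ell$. The values $f(\ell)=0$ and $f(\alpha)=\alpha$ define an F-field. An upper elastic $h$ with $h(\alpha)=\alpha$ has $h(\ell)\ge\ell$, so 2.) fails.

In all other cases there are events $T_0\subseteq D_0$ whose probabilities $s,t$ satisfy
$$0<s<t<1,\qquad t>\ell,\qquad t-s<\alpha.\tag{8}$$
Indeed, if $\neg E$ is an atom, then $E$ consists of at least two atoms. Let $T_0$ be one of them and put $D_0=T_0\cup\neg E$. If $\neg E$ is not an atom, split it into two events of positive probability. Each contains an atom or is atomless, so they contain events $R_1,R_2$ with $0<p(R_i)<\alpha$. Take $D_0=\neg R_1$ and $T_0=D_0\setminus R_2$, and note that $t>1-\alpha\ge\ell$.

By (8), $0\le t-\alpha<s$. Choose $0<\varepsilon\le\alpha$ so small that $r=t-\alpha+\varepsilon$ satisfies $(1+\varepsilon)r\le s$. Put $w=\max(\ell,s)<t$, and define
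$$\varphi(u)=\max\{u,\ (1+\varepsilon)\min(u,r),\ (1+\varepsilon)u-\varepsilon w\}\quad\text{for }0\le u\le t,$$
and $\varphi(u)=\varphi(t)$ for $u>t$. This function is continuous, increasing and piecewise linear. On $[w,t]$ it equals the third term. Furthermore $\varphi(0)=0$, $\varphi(s)=s$ and $t<\varphi(t)\le t+\varepsilon$.

We claim that $\varphi\circ p$ is exactly supported at every $D$. Let $u=p(D)$; the case $u=0$ is trivial.

- *Case $0<u\le w$.* The quotient $\varphi(v)/v$ is decreasing on $(0,w]$, so the measure $(\varphi(u)/u)\,p$ on $D$ works.
- *Case $u\ge t+\varepsilon$.* The measure $(\varphi(t)/u)\,p$ on $D$ is bounded both by $p$ and by $\varphi(t)$, hence by $\varphi\circ p$. Its total mass is $\varphi(u)$.
- *Case $w<u<t+\varepsilon$.* Here $D$ contains an atom $H$ of probability $\alpha$. On $D$ put $\eta=(1+\varepsilon)p-\varepsilon w\,p(.\mid H)$, which is a measure since $\varepsilon w\le\alpha$. Let $T\subseteq D$. If $p(T\cap H)=\alpha$, then $\eta(T)=(1+\varepsilon)p(T)-\varepsilon w$. If $p(T\cap H)=0$, then $p(T)\le r$ and $\eta(T)=(1+\varepsilon)p(T)$. Hence $\eta(T)\le\varphi(p(T))$ whenever $p(T)\le t$. Since $\eta(D)\ge\varphi(u)$, we can scale $\eta$ down to total mass $\varphi(u)$. The inequality then also holds when $p(T)>t$, because in that case $\varphi(p(T))=\varphi(u)$.

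This proves the claim. Now put
$$\pi(u)=\tfrac12\varphi(u)\min(1-t,1-u),\qquad f(x)=x-\pi(1-x).$$
The quotient $\pi(u)/(1-u)$ is increasing, with values in $[0,1]$. So $f$ is an increasing, lower elastic distortion. It is continuous and piecewise linear, since one factor of $\pi$ is constant on each side of $t$.

For $L=f\circ p$ the excess is $W=\pi\circ p$. Multiplication by a non-negative decreasing set function preserves exact support: at $D$, multiply the supporting measure by the value of the factor at $D$. So Theorem 3 shows that $L$ defines an $F_0$-field. But
$$\frac{U(T_0)}{p(T_0)}=1+\frac{1-t}{2}<1+\frac{1-t}{2}\cdot\frac{\varphi(t)}{t}=\frac{U(D_0)}{p(D_0)}.$$
Thus (2) fails, and no bi-elastic $h$ gives the same field. □

**Theorem 6 (Fixed finite space)** *Let $|\Omega|=k\ge3$, with all subsets as events. Let $\mathcal D_k$ be the set of distortions $f$ such that $f\circ L_0$ defines an F-field for every F-field $\mathcal O_0$ on $\Omega$. Then*
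$$\max_{f\in\mathcal D_k}\ \inf_{h\text{ bi-elastic}}\ \sup_{x\in[0,1]}|f(x)-h(x)|=\frac1{2k-2}.$$

**Proof.** Put $m=k-1$, $\rho=1-1/m$ and $\varepsilon=1/(2m)$.

*Upper bound.* Let $f\in\mathcal D_k$. Centres with the masses $x,y-x,1-y$ show that $f$ is increasing. Centres with $j\le m$ masses $y/j$ and one mass $1-y$ show, by Lemma 2, that (3) holds for all $y$ and for $\lambda\in\{1/2,\rho\}$.

Let $e(x)=f(x)-x$. The case $\lambda=1/2$ gives $2e(x)\le e(2x)$ for $x\le1/2$, and $2e(x)\le e(2x-1)$ for $x\ge1/2$. Hence $2\sup e\le\sup e$, and so $f(x)\le x$.

For $0<\lambda\le1$ choose $n\ge0$ with $\rho^{n+1}<\lambda\le\rho^n$. Monotonicity and iteration of (3) give
$$f(\lambda y)\le\rho^nf(y)\le(\lambda/\rho)f(y),\qquad g(\lambda y)\ge\rho^{n+1}g(y)\ge\rho\lambda g(y).$$
Using $f(\lambda y)\le\lambda$ and $g\le1$, we obtain
$$f(\lambda y)\le\lambda f(y)+2\varepsilon\lambda,\qquad \lambda g(y)\le g(\lambda y)+2\varepsilon\lambda.\tag{9}$$
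These inequalities also hold for $\lambda=0$.

For $0<y<1$ let $h_y$ interpolate linearly between $(0,0)$, $(y,\min(f(y)+\varepsilon,y))$ and $(1,1)$. It is convex, and we claim that $h_y\ge f-\varepsilon$. This is clear if $h_y$ is the identity. Otherwise $h_y(y)=f(y)+\varepsilon$, and (9) gives
$$h_y(x)=\lambda(f(y)+\varepsilon)\ge f(x)-\varepsilon\qquad\text{for }x=\lambda y,$$
$$1-h_y(x)=\lambda(g(1-y)-\varepsilon)\le1-f(x)+\varepsilon\qquad\text{for }1-x=\lambda(1-y).$$
Therefore $h=\inf_y h_y$ is bi-elastic and $|f-h|\le\varepsilon$.

*Lower bound.* Let $f$ be the distortion whose conjugate has $g(0)=0$, $g=\rho$ on $(0,1/k)$, and $g=1$ on $[1/k,1]$. It jumps by $1/m$ at an interior point, where all bi-elastic functions are continuous. So its distance from them is at least $\varepsilon$. It remains to show $f\in\mathcal D_k$.

First take a K-function $p$ as centre, and a point $\omega^*$ with $p(\{\omega^*\})\ge1/k$. Given $D$, let $D_+$ be the set of its points of positive probability. We choose $q$ as follows.

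- If $\omega^*\in D$ or $p(D)=0$, take $q=\delta_{\omega^*}$.
- If $0<p(D)<1/k$, take $q=\rho\,\delta_\omega+(1-\rho)\delta_{\omega^*}$ with $\omega\in D_+$.
- If $\omega^*\notin D$ and $p(D)\ge1/k$, take $q$ uniform on $D_+$. Since $|D_+|\le m$, events not containing $D_+$ receive mass at most $\rho$.

In each case $q\le g\circ p$, with equality at $D$. So $f\circ p$ defines an $F_0$-field.

Now take any F-field $\mathcal O_0$ and an event $A$. By compactness there is $p\in\mathcal M(\mathcal O_0)$ with $p(A)=L_0(A)$. Choose a K-function $q\ge f\circ p$ with $q(A)=f(p(A))$. Since $f$ is increasing, $q\ge f\circ L_0$, with equality at $A$. □

## 7 Concluding Remarks

The trimming property has a direct statistical use. Let $\mathcal O$ be upper elastic over a $C_0$-field, for example a bi-elastic neighbourhood of a classical probability, and let $0<\varepsilon<1$. If a K-function $r$ satisfies $r\ge(1-\varepsilon)L$, then trimming $r/(1-\varepsilon)$ gives $r=(1-\varepsilon)q+\varepsilon q'$ with $q\in\mathcal M(\mathcal O)$ and a K-function $q'$. The converse is obvious. So the ε-contamination of such a model is described exactly by its bounds on events, whether or not $L$ is 2-monotone.

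For centres that are not 2-monotone, we have proved the condition of Theorem 3 to be sufficient only. Corollary 2 is an exact criterion when one factor must serve all centres. Example 2 shows that an exact criterion for a single general centre needs more than the support condition of Theorem 2, and we leave that problem open.
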